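# A SHORT PROOF OF THE CONVERGENCE THEOREM FOR GENERALIZED SET-VALUED STRONGLY NONLINEAR QUASIVARIATIONAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

In this paper we give a short proof of the existence and convergence theorem of Shim, Kang, Huang and Cho for set-valued quasivariational inclusions in a Hilbert space. One application of monotonicity replaces their chain of resolvent estimates. We keep their algorithm and their Lipschitz and strong monotonicity assumptions. Their condition on the constants, which implies an inequality of the form $2\kappa+\tau<1$, is weakened to $\kappa^2+\tau^2<1$.

**Key Words:** Quasivariational Inclusion; Maximal Monotone Mapping; Set-Valued Mapping; Iterative Algorithm

## 1. INTRODUCTION

Variational inclusions extend variational inequalities by allowing any maximal monotone mapping in place of the normal cone of a convex set. In iterative methods, the resolvent $J$ of this mapping then takes over the role of the projection.

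In 1994, Hassouni and Moudafi [3] treated a class of single-valued inclusions by means of resolvents. In 1996, Adly [1] considered a wider single-valued class, and Huang [4] admitted set-valued mappings with noncompact values. In 2000, Shim, Kang, Huang and Cho [11] proved an existence and convergence theorem for the problem (2.1) below. For later applications of the resolvent technique to related inclusions, see [2] and [5].

The iteration in [11] can be written as $u_{n+1}=a_n+J(b_n-a_n)$. Under the Lipschitz and strong monotonicity assumptions of that paper, the increments of $a_n$ and $b_n$ are asymptotically at most $\kappa$ and $\tau$ times those of $u_n$, where $\kappa$ and $\tau$ are given in (4.2). The proof in [11] passes through a chain of four inequalities, based on the triangle inequality and the nonexpansiveness of $J$. It estimates the increment of $a_n$ twice and arrives at the factor $2\kappa+\tau$. For single-valued problems on a moving convex set, the argument of Noor and Oettli [10], combined with a lemma of Nesterov and Scrimali [9, Lemma 3.2], varies $a_n$ and $b_n$ one at a time. This takes two Lipschitz estimates for the projection and gives $\kappa+\tau$; see also [13] and [14].

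In this paper we do not estimate the resolvent at all. The iteration says that $b_n-u_{n+1}\in\rho M(u_{n+1}-a_n)$, and the definition of monotonicity gives in one line
$$\|u_{n+1}-u_n\|^2\le\|a_n-a_{n-1}\|^2+\|b_n-b_{n-1}\|^2 .$$
The limit of the same inclusion is the problem itself, so no fixed point reformulation is needed either. Under the same assumptions on the mappings, this proves existence and convergence whenever $\kappa^2+\tau^2<1$, which includes the theorem of [11].

The bounds for the increments of $a_n$ and $b_n$, and the closing Cauchy sequence argument, are standard and appear in [11]. The monotonicity inequality we use is equivalent to the classical firm nonexpansiveness of $J$, which goes back to Minty [6]. Smith and Jalilzadeh [12] recently used that property to prove monotonicity of a related projection residual. Our contribution is the use of the displayed sum of squares, which we have not seen applied to this algorithm.

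## 2. PRELIMINARIES

Let $H\ne\{0\}$ be a real Hilbert space, $CB(H)$ the family of its nonempty closed bounded subsets, and $D$ the Hausdorff metric on $CB(H)$. A set-valued mapping $M$ on $H$, possibly with empty values, is *monotone* if
$$\langle f-f',v-v'\rangle\ge0\qquad\text{whenever } f\in Mv,\ f'\in Mv'.$$
It is *maximal monotone* if, in addition, its graph has no proper monotone extension. The graph is then closed, since its closure is also monotone.

Let $M$ be maximal monotone, and let $S,T,G:H\to CB(H)$, $p,m:H\to H$ and $N:H\times H\to H$. The problem studied in [11] is to find $u\in H$, $x\in Su$, $y\in Tu$ and $z\in Gu$ such that
$$p(u)-m(z)\in\operatorname{dom}M,\qquad 0\in N(x,y)+M(p(u)-m(z)).\tag{2.1}$$

We shall refer to two special cases.

(I) The subdifferential $\partial\varphi$ of a proper convex lower semicontinuous function $\varphi$ on $H$ is maximal monotone [7]. For $M=\partial\varphi$, the relation (2.1) becomes
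$$\langle N(x,y),v-p(u)+m(z)\rangle\ge\varphi(p(u)-m(z))-\varphi(v)\qquad\text{for all }v\in H.\tag{2.2}$$
This is the problem (2.2) of [11], with the term $m(z)$ restored in the inner product.

(II) Let $p,S,T,G$ be the identity, $N(x,y)=Ax$, and $\varphi$ the indicator function of a nonempty closed convex set $K$. Then (2.2) asks for $u\in m(u)+K$ such that
$$\langle Au,v-u\rangle\ge0\qquad\text{for all }v\in m(u)+K.\tag{2.3}$$

## 3. ITERATIVE ALGORITHM

Fix $\rho>0$. Minty's theorem [6] states that, for maximal monotone $M$, the resolvent $J=(I+\rho M)^{-1}$ is single-valued and defined on all of $H$. We need it only to know that the following algorithm of [11] can be carried out.

**Algorithm 3.1** — Start from any $u_0\in H$, $x_0\in Su_0$, $y_0\in Tu_0$ and $z_0\in Gu_0$. For $n\ge0$, put
$$u_{n+1}=u_n-p(u_n)+m(z_n)+J\big(p(u_n)-m(z_n)-\rho N(x_n,y_n)\big),\tag{3.1}$$
and choose any $x_{n+1}\in Su_{n+1}$, $y_{n+1}\in Tu_{n+1}$ and $z_{n+1}\in Gu_{n+1}$ with
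$$\begin{aligned}
\|x_{n+1}-x_n\|&\le\big(1+\tfrac1{n+1}\big)D(Su_{n+1},Su_n),\\
\|y_{n+1}-y_n\|&\le\big(1+\tfrac1{n+1}\big)D(Tu_{n+1},Tu_n),\\
\|z_{n+1}-z_n\|&\le\big(1+\tfrac1{n+1}\big)D(Gu_{n+1},Gu_n).
\end{aligned}\tag{3.2}$$

This selection rule comes from Nadler [8]. The choices are possible by the definition of $D$; when two successive sets coincide, one keeps the previous point.

Set
$$a_n=u_n-p(u_n)+m(z_n),\qquad b_n=u_n-\rho N(x_n,y_n).$$
Then (3.1) reads $u_{n+1}-a_n=J(b_n-a_n)$. By the definition of $J$, this means
$$b_n-u_{n+1}\in\rho M(u_{n+1}-a_n).\tag{3.3}$$

## 4. EXISTENCE AND CONVERGENCE THEOREMS

In this section we show that Algorithm 3.1 converges to a solution of (2.1) under the following assumptions. All constants are nonnegative, and $\alpha,\delta>0$.

**(A1)** $N$ is $\beta$-Lipschitz in its first argument and $\xi$-Lipschitz in its second.

**(A2)** $S$, $T$ and $G$ are Lipschitz for the metric $D$, with constants $\eta$, $\gamma$ and $s$, respectively.

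**(A3)** $S$ is strongly monotone with respect to the first argument of $N$: for all $u,u',y\in H$, $x\in Su$ and $x'\in Su'$,
$$\langle N(x,y)-N(x',y),u-u'\rangle\ge\alpha\|u-u'\|^2 .$$

**(A4)** $m$ is $\lambda$-Lipschitz, $p$ is $\sigma$-Lipschitz, and $\langle p(u)-p(u'),u-u'\rangle\ge\delta\|u-u'\|^2$ for all $u,u'\in H$.

Strong monotonicity enters through the following fact, obtained by expanding $\|h-v\|^2$:
$$\langle v,h\rangle\ge\mu\|h\|^2,\quad\|v\|\le L\|h\|\quad\Longrightarrow\quad\|h-v\|^2\le(1-2\mu+L^2)\|h\|^2.\tag{4.1}$$
Put
$$\kappa=\sqrt{1-2\delta+\sigma^2}+\lambda s,\qquad\tau=\sqrt{1-2\rho\alpha+\rho^2\beta^2\eta^2}+\rho\xi\gamma.\tag{4.2}$$
The roots are real, since the assumptions and the Cauchy–Schwarz inequality give $\delta\le\sigma$ and $\alpha\le\beta\eta$.

**Theorem 4.1** — *Let $M$ be maximal monotone, let (A1)–(A4) hold, and let $\rho>0$ be such that*
$$\kappa^2+\tau^2<1.\tag{4.3}$$
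*Then every sequence $(u_n,x_n,y_n,z_n)$ produced by Algorithm 3.1 converges strongly to a solution $(u,x,y,z)$ of (2.1). In particular, a solution exists. The error is $O(q^n)$ for every $q$ with $\sqrt{\kappa^2+\tau^2}<q<1$.*

PROOF: Fix such a $q$, and write $\Delta v_n=v_n-v_{n-1}$ for any sequence $\{v_n\}$. Increase $\eta,\gamma,s$ slightly, keeping $\kappa^2+\tau^2\le q^2$. This absorbs the factors $1+\frac1{n+1}$ in (3.2), so that for all large $n$,
$$\|\Delta x_n\|\le\eta\|\Delta u_n\|,\qquad\|\Delta y_n\|\le\gamma\|\Delta u_n\|,\qquad\|\Delta z_n\|\le s\|\Delta u_n\|.\tag{4.4}$$

For such an $n$, let $h=\Delta u_n$, $w=\Delta u_{n+1}$, $a=\Delta a_n$ and $b=\Delta b_n$. By (3.3) and the monotonicity of $M$,
$$0\le2\langle b-w,\,w-a\rangle=\|a\|^2+\|b\|^2-\|w\|^2-\|a+b-w\|^2.\tag{4.5}$$
Here
$$\begin{aligned}
a&=\big[h-(p(u_n)-p(u_{n-1}))\big]+\big(m(z_n)-m(z_{n-1})\big),\\
b&=\big[h-\rho(N(x_n,y_n)-N(x_{n-1},y_n))\big]-\rho\big(N(x_{n-1},y_n)-N(x_{n-1},y_{n-1})\big).
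\end{aligned}$$
By the assumptions and (4.4), we may apply (4.1) to the two square brackets, with $(\mu,L)=(\delta,\sigma)$ and $(\rho\alpha,\rho\beta\eta)$. The two remaining terms have norms at most $\lambda s\|h\|$ and $\rho\xi\gamma\|h\|$. Thus $\|a\|\le\kappa\|h\|$ and $\|b\|\le\tau\|h\|$, and (4.5) gives
$$\|\Delta u_{n+1}\|\le q\|\Delta u_n\|.$$

By this and (4.4), the increments of all four sequences are $O(q^n)$. Hence they converge, with error $O(q^n)$, to limits $u,x,y,z$. Since $Su$ is closed and
$$\operatorname{dist}(x,Su)\le\|x-x_n\|+\eta\|u_n-u\|\to0,$$
we have $x\in Su$. In the same way, $y\in Tu$ and $z\in Gu$. Finally, $p,m,N$ are continuous and the graph of $M$ is closed, so letting $n\to\infty$ in (3.3) yields
$$-\rho N(x,y)\in\rho M(p(u)-m(z)).$$
This is (2.1). ∎

The main theorem of [11] is a special case.

**Theorem 4.2** ([11, Theorem 4.1]) — *Let $M$ be maximal monotone, let (A1)–(A4) hold, and put*
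$$k=2\lambda s+2\sqrt{1-2\delta+\sigma^2},\qquad P=\eta^2\beta^2-\xi^2\gamma^2,\qquad Q=\alpha-(1-k)\xi\gamma.$$
*Suppose that $\rho>0$ and*
$$\begin{gathered}
\Big|\rho-\frac QP\Big|<\frac{\sqrt{Q^2-Pk(2-k)}}{P},\qquad Q>\sqrt{Pk(2-k)},\\
\eta\beta>\xi\gamma,\qquad\rho\xi\gamma<1-k,\qquad k<1.
\end{gathered}\tag{4.6}$$
*Then (2.1) has a solution, and every sequence $(u_n,x_n,y_n,z_n)$ produced by Algorithm 3.1 converges strongly to a solution.*

PROOF: Since $P>0$, squaring the first inequality gives $P\rho^2-2Q\rho+k(2-k)<0$, that is,
$$1-2\rho\alpha+\rho^2\beta^2\eta^2<(1-k-\rho\xi\gamma)^2.$$
As $1-k-\rho\xi\gamma>0$ and $k=2\kappa$, this says that $2\kappa+\tau<1$. Hence (4.3) holds. ∎

*Remark 4.1:* In the copy of [11] available to us, the definitions in Section 4 and the opening lines of Theorem 4.1 are missing. Assumptions (A1)–(A4) are those in the surviving statement and in the estimates (4.3)–(4.6) of that paper. Our condition (4.6) is its condition (4.1), with a missing parenthesis restored. Taking $M=\partial\varphi$ gives the result for the problem (2.2), which is [11, Theorem 4.2].

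The last two remarks concern the strength of (4.3). They are not used in the proofs.

*Remark 4.2:* In the problem (2.3), let $A$ be $\alpha$-strongly monotone and $\beta$-Lipschitz, let $m$ be $\lambda$-Lipschitz, and take $\rho=\alpha/\beta^2$. Then
$$\kappa^2+\tau^2=\lambda^2+1-\alpha^2/\beta^2.$$
So Algorithm 3.1, which is here the ordinary projection method, converges whenever $\lambda<\alpha/\beta$. This is the range in which Nesterov and Scrimali [9, Corollary 2] proved unique solvability. The condition $\kappa+\tau<1$ would require $\lambda<1-\sqrt{1-\alpha^2/\beta^2}$; see [13, Section 1].

*Remark 4.3:* When $p=I$ and $\delta=\sigma=1$, no weaker condition on the remaining positive constants guarantees convergence of Algorithm 3.1. To see this, let $\rho,\alpha,\beta,\eta,\xi,\gamma,\lambda,s>0$ with $\alpha\le\beta\eta$, and regard $H=\mathbb C$ as a real Hilbert space. Choose $c,\omega\in\mathbb C$ with
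$$\operatorname{Re}c=\alpha,\qquad|c|=\beta\eta,\qquad|\omega|=1,\qquad1-\rho c=|1-\rho c|\,\omega.$$
Let $Su=\{\eta u\}$, $Tu=\{\gamma u\}$, $Gu=\{su\}$ and, for either choice of sign,
$$N(x,y)=\frac c\eta\,x-\xi\omega y,\qquad m(z)=\pm i\lambda\omega z,\qquad Mv=\mp\frac{i\kappa}{\rho\tau}\,v.$$
Then (A1)–(A4) hold, and $M$ is linear and skew, hence maximal monotone. We have $a_n=\pm i\kappa\omega u_n$ and $b_n=\tau\omega u_n$, so $\rho Mb_n=-a_n$. The unique solution of (3.3) is therefore
$$u_{n+1}=a_n+b_n=(\tau\pm i\kappa)\,\omega\,u_n.$$
Both multipliers have modulus $\sqrt{\kappa^2+\tau^2}$, and at least one differs from $1$. With that sign and $u_0\ne0$, the sequence $\{u_n\}$ fails to converge whenever $\kappa^2+\tau^2\ge1$. Wachsmuth [13, Theorem 3.6] used a scaled plane rotation in a similar way to show that the bound $\lambda<\alpha/\beta$ is sharp for unique solvability of (2.3).
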